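\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\F{{\mathcal F}}
\def\q{{\mathfrak q}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title[Stochastic degenerate equations with arbitrary actuators]{Null Controllability of Autonomous Backward Stochastic Degenerate Heat Equations by Arbitrary Actuators: Nonconstant Noise and the Exceptional Exponent $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider a backward stochastic heat equation on $(0,1)$ whose diffusion coefficient $a$ is weakly or strongly degenerate at $0$. The potential is bounded, the noise coefficient $c$ is Lipschitz, and both are deterministic and independent of time. Suppose that $c$ is not constant and that $a$ is not asymptotic at $0$ to a positive multiple of $x^{4/3}$. We prove that every nonzero bounded control operator with values in the dual of the energy space then gives null controllability in every time. For nonconstant $c$ we also characterize the exceptional coefficients, by a mirror symmetry, and the control operators that work for them. The cost in small time is at most $\exp(CT^{-1}\log^2(1/T))$. For each $a=x^\alpha$, $0<\alpha<2$, an example shows that this order cannot be improved.
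\end{abstract}
\maketitle

\section{Introduction and main results}

In Carleman estimates for stochastic degenerate parabolic equations, two features appear as difficulties. The vanishing of the diffusion coefficient forces a special choice of weight, and the spatial variation of the noise coefficient creates terms that must be absorbed. Once both are overcome, one recovers what is known for the heat equation: a control distributed over an interval is enough.

This paper asks which other actuators are enough. For deterministic, time-independent coefficients, the two features together turn out to make \emph{every} nonzero actuator work, with one exceptional rate of degeneracy. The noise couples the eigenmodes, and the degeneracy destroys the symmetries that could keep some of them apart.

We study the controlled equation
\begin{equation*}\label{BSDE}\tag{BSDE}
\begin{cases}
dz+\big[(a(x)z_x)_x+b(x)z+c(x)Z\big]dt=Bv\,dt+Z\,dW(t)&\text{in }(0,T)\times(0,1),\\
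z(T)=z_T&\text{in }(0,1),
\end{cases}
\end{equation*}
and its adjoint
\begin{equation*}\label{FSDE}\tag{FSDE}
\begin{cases}
dy=\big[(a(x)y_x)_x+b(x)y\big]dt+c(x)y\,dW(t)&\text{in }(0,\infty)\times(0,1),\\
y(0)=y_0\in L^2(0,1).
\end{cases}
\end{equation*}
Here $W$ is a real Brownian motion with augmented natural filtration $(\F_t)$. We assume that $a\in C([0,1])\cap C^1((0,1])$, $a(0)=0$, and that $a>0$ and $xa'\leqslant Ka$ on $(0,1]$, in one of two regimes.

$i)$ Weak degeneracy (WD): $K\in[0,1)$. The boundary conditions are $u(0)=u(1)=0$.

$ii)$ Strong degeneracy (SD): $K\in[1,2)$ and $a\in C^1([0,1])$. The boundary conditions are $(au_x)(0)=u(1)=0$.

The other coefficients are real and satisfy
\begin{equation}\label{bc}
b\in L^\infty(0,1),\quad c\in W^{1,\infty}(0,1),\quad\text{both deterministic and independent of }t.
\end{equation}
The control $v$ belongs to $L^2_\F(0,T;U)$, where $U$ is a separable Hilbert space. The control operator is any $B\in\mathcal L(U,(H^1_a)')$, where $H^1_a$ is the energy space of Section 2. Examples are multiplication by the indicator of a set, and the scalar actuators $Bv=vg$ with $g\in L^2(0,1)$ or $g=\delta_{x_0}$, $0<x_0<1$.

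Equation \eqref{BSDE} is \emph{null controllable} in time $T$ if every $z_T\in L^2(\Omega,\F_T;L^2(0,1))$ admits a control with $z(0)=0$. The \emph{cost} $C_T$ is the least constant for which this is always possible with $\E\int_0^T\|v\|_U^2dt\leqslant C_T\E\|z_T\|^2$. The equation is \emph{approximately controllable} if the states $z(0)$ reached from $z_T=0$ are dense in $L^2(0,1)$.

For nondegenerate backward equations, null controllability from an open set goes back to \cite{BRT,TZ}. Liu and Yu \cite{LY} obtained Carleman estimates for $a=x^\alpha$. Baroun, Fadili, Khchine and Maniar \cite{BFKM}, whose setting is our starting point, treated general weak and strong degeneracies, and Yu and Zhang \cite{YZ} recently treated semilinear equations with $a=x^\alpha$. These works allow random coefficients, but their controls range over all functions on an open set. Without noise, scalar actuators often fail. A profile orthogonal to one eigenfunction is useless for that mode, and a Dirac mass has a minimal control time that depends on its position and can be infinite \cite{Dol,AS}.

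That noise can help is known in finite dimension from Peng's rank condition \cite{Peng}. The closest result for parabolic equations that we know is due to Fadili \cite{Fad}, who extends this condition to systems with constant coupling matrices, controlled on an open set. There the noise commutes with the diffusion and transfers information among finitely many components. Here it has to transfer information among infinitely many eigenmodes.

\begin{theorem}\label{main}
Assume (WD) or (SD), and \eqref{bc}. Suppose that
\begin{equation}\label{not43}
a(x)/x^{4/3}\ \text{ does not tend to a finite positive limit as }x\to0^+.
\end{equation}
If $c$ is not constant, then \eqref{BSDE} is null controllable in every time $T>0$ for every nonzero $B\in\mathcal L(U,(H^1_a)')$. If $c$ is constant, there is a nonzero $B$ for which it is null controllable in no time.
\end{theorem}

Condition \eqref{not43} always holds under (WD), and it holds for $a=x^\alpha$ when $\alpha\in(0,2)\setminus\{4/3\}$. One may then control from any interior point, or by forcing one eigenmode, even if $c$ is small and supported in a short interval.

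Theorem \ref{main} follows from two results that do not need \eqref{not43}. Let $(e_n)_{n\geqslant1}$ be the normalized eigenfunctions of $Au=-(au')'-bu$. Let $\mathcal G$ be the graph on the positive integers in which $m\neq n$ are adjacent when $\int_0^1ce_me_n\,dx\neq0$.

\begin{theorem}\label{criterion}
Assume (WD) or (SD), and \eqref{bc} with $c$ not constant. Then $\mathcal G$ has finitely many connected components, and for each $T>0$ the following are equivalent:
\begin{enumerate}
\item[(i)] \eqref{BSDE} is null controllable in time $T$;
\item[(ii)] \eqref{BSDE} is approximately controllable in time $T$;
\item[(iii)] every component of $\mathcal G$ contains an index $m$ with $B^*e_m\neq0$.
\end{enumerate}
When they hold, there is $C=C(a,b,c,B)$ such that
\begin{equation}\label{cost}
C_T\leqslant\exp\big(CT^{-1}\log^2(1/T)\big),\qquad0<T\leqslant1/2.
\end{equation}
For each $a=x^\alpha$, $0<\alpha<2$, there are $b,c,B$ satisfying these hypotheses and (iii) for which the reverse inequality holds for small $T$, with another constant $C>0$.
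\end{theorem}

To describe when $\mathcal G$ is disconnected, we use the Liouville variables
\begin{equation}\label{liou}
r=\int_0^x\frac{d\tau}{\sqrt{a(\tau)}}\in[0,L],\qquad\rho(r)=a(x)^{1/4},\qquad\mu=\frac{\rho'}{\rho},\qquad V=\mu'+\mu^2-b.
\end{equation}
Functions of $x$ are regarded as functions of $r$, and $V$ is a distribution on $(0,L)$. Given an integer $q\geqslant1$, put $\ell=L/q$ and let $r_j:(0,\ell)\to((j-1)\ell,j\ell)$, $1\leqslant j\leqslant q$, be the inverse branches of the folding map $r\mapsto\dist(r,2\ell\mathbb Z)$. We call $(a,b,c)$ \emph{mirror symmetric} if, for some $q\geqslant2$, neither $c\circ r_j$ nor $V\circ r_j$ depends on $j$.

\begin{theorem}\label{mirror}
Assume (WD) or (SD), and \eqref{bc} with $c$ not constant. Then $\mathcal G$ is disconnected if and only if $(a,b,c)$ is mirror symmetric. In that case $a(x)/x^{4/3}$ has a finite positive limit at $0$.
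\end{theorem}

For $a=x^\alpha$ one finds
\begin{equation}\label{Valpha}
V=\frac{\alpha(3\alpha-4)}{4(2-\alpha)^2}\,\frac1{r^2}-b,
\end{equation}
so the singularity disappears at $\alpha=4/3$. The exception does occur. The triple $a=x^{4/3}$, $b=0$, $c=x(1-x^{1/3})^3$ is mirror symmetric with $q=2$, and the proof of Theorem \ref{mirror} shows that the actuator $\delta_{1/8}$ fails for it.

The proof of Theorem \ref{criterion} has three steps. First, correlating an observed mode of $y$ with iterated It\^o integrals approximately reveals the same mode of $e^{i\xi c}y$. Second, for a suitable $\xi$, multiplication by $e^{i\xi c}$ moves a fixed fraction of any high eigenfunction below half its frequency. Frequency $k$ is therefore reached in $O(\log k)$ transfers. Third, dissipation handles the remaining frequencies.

Several tools come from elsewhere. Modes are separated by the moment method \cite{FR,CMV}, and the spectral gap comes from a multiplier used for degenerate waves in \cite{ACL}. Coupling graphs \cite{CMSB} and the generation of phases by short strong pulses \cite{DN} are familiar in bilinear quantum control. The third step is a form of the Lebeau--Robbiano argument \cite{LR}, arranged as a differential inequality in the manner of Nash. The use of waves to produce distance functions in Section 5 is an idea of Belishev's boundary control method; see \cite{Bel,Sim}.

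Section 2 fixes the functional setting. Section 3 estimates the low frequencies of \eqref{FSDE}, and Section 4 proves Theorem \ref{criterion}. Theorems \ref{mirror} and \ref{main} are proved in Section 5. Section 6 discusses the hypotheses, and the appendix proves two classical lemmas in the form we need. Constants $C$ may depend on $a,b,c,B$, but not on frequencies, times or the solution.

\section{Preliminaries}

Let $H=L^2(0,1)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$, complexified when necessary. The space $H^1_a$ consists of those $u\in H$ that are locally absolutely continuous on $(0,1]$ and satisfy $\sqrt a\,u'\in H$, $u(1)=0$, and also $u(0)=0$ under (WD). The operator $A$, with domain $H^2_a=\{u\in H^1_a:au'\in H^1(0,1)\}$, is the self-adjoint operator associated with the form
\[
\q(u,w)=\int_0^1(au'\bar w'-bu\bar w)\,dx,\qquad u,w\in H^1_a;
\]
see \cite{ACF}. We write $\q(u)=\q(u,u)$.

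Integrating $xa'\leqslant Ka$ gives
\begin{equation}\label{alow}
a(x)\geqslant a(1)x^K.
\end{equation}
Hence $L<\infty$ and $x/\sqrt a$ is bounded. Also $|u(x)|^2\leqslant\|\sqrt a\,u'\|^2\int_x^1a^{-1}$, and the last factor is integrable on $(0,1)$. By the Arzel\`a--Ascoli theorem and dominated convergence, $H^1_a$ embeds compactly in $H$. The spectrum of $A$ is thus discrete, and it is simple because $x=1$ is a regular endpoint.

Both equations have unique variational solutions, with $y,z\in L^2_\F(\Omega;C([0,T];H))\cap L^2_\F(0,T;H^1_a)$ and $Z\in L^2_\F(0,T;H)$; see \cite{LZ,PR}. It\^o's formula gives
\[
\E\langle z_T,y(T)\rangle-\langle z(0),y_0\rangle=\E\int_0^T\langle v,B^*y\rangle_U\,dt.
\]
So approximate controllability means that $B^*y=0$ on $(0,T)\times\Omega$ forces $y_0=0$. Douglas' lemma \cite{Dou} states that bounded Hilbert space operators satisfy $\operatorname{Ran}F\subset\operatorname{Ran}G$ if and only if $FF^*\leqslant CGG^*$ for some $C$, and that the least $C$ is the least value of $\|X\|^2$ with $F=GX$. Null controllability is therefore equivalent to
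\begin{equation}\label{obs}
\E\|y(T)\|^2\leqslant C_T\,\E\int_0^T\|B^*y(t)\|_U^2\,dt,\qquad y_0\in H,
\end{equation}
and the cost is the best constant in \eqref{obs}.

Replacing $y$ by $e^{-b_0t}y$ subtracts a constant $b_0>0$ from $b$. This changes $C_T$ by a factor of at most $e^{2b_0T}$, and affects neither $\mathcal G$ nor mirror symmetry. We therefore assume
\begin{equation}\label{shift}
-b\geqslant4+\|c\|_\infty^2.
\end{equation}
Then $Ae_n=k_n^2e_n$ with $2\leqslant k_1<k_2<\cdots$, and
\begin{equation}\label{energy}
\frac d{dt}\E\|y\|^2=-2\,\E\,\q(y)+\E\|cy\|^2\leqslant-\E\,\q(y).
\end{equation}
We shall also use the mild formulation
\begin{equation}\label{mild}
y(t+h)=e^{-hA}y(t)+\int_0^he^{-(h-s)A}\,c\,y(t+s)\,dW(t+s).
\end{equation}
We write $y_n=\langle y,e_n\rangle$, $|X|_2=(\E|X|^2)^{1/2}$, and $\Pi_k$ for the orthogonal projection onto $\operatorname{span}\{e_n:k_n\leqslant k\}$. For a component $I$ of $\mathcal G$, let $H_I$ be the closed span of $\{e_n:n\in I\}$. The orthogonal projection onto $H_I$ commutes with $A$ and with $c$.

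\section{Low-frequency estimate for the forward stochastic degenerate equation}

In this section $y$ is any solution of \eqref{FSDE}. We begin with two spectral bounds.

\begin{lemma}\label{gap}
There is $\gamma>0$ such that $|e_n'(1)|\geqslant\gamma k_n$ and $k_{n+1}-k_n\geqslant\gamma$ for all $n$. In particular, $\Pi_k$ has rank at most $Ck$.
\end{lemma}

\begin{proof}
Let $u\in H^2_a$ be real with $\|u\|=1$, let $k\geqslant1$, and put $F=-(au')'-k^2u$. Then
\[
\big(x(au'^2+k^2u^2)\big)'=(a-xa')u'^2+k^2u^2-2xFu'\geqslant(1-K)au'^2+k^2u^2-2xFu'.
\]
Integrate over $(\varepsilon,1)$, use that $x(au'^2+k^2u^2)\geqslant0$ at $x=\varepsilon$, and let $\varepsilon\to0$. Since $\|\sqrt a\,u'\|^2=k^2+\langle F,u\rangle$ and $x/\sqrt a$ is bounded,
\[
a(1)u'(1)^2\geqslant(2-K)k^2-\|F\|-C\|F\|(k^2+\|F\|)^{1/2}.
\]
Hence there is $\gamma_0>0$ such that
\begin{equation}\label{rellich}
\|F\|\leqslant\gamma_0k\quad\Longrightarrow\quad|u'(1)|\geqslant\gamma_0k.
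\end{equation}
For $u=e_n$ and $k=k_n$ we have $\|F\|\leqslant\|b\|_\infty$, which gives the first bound for large $n$. Next take $k=k_n$ and a unit vector $u\in\operatorname{span}(e_n,e_{n+1})$ with $u'(1)=0$. By \eqref{rellich},
\[
\gamma_0k_n<\|F\|\leqslant k_{n+1}^2-k_n^2+\|b\|_\infty,
\]
which gives the second bound for large $n$. Since $e_n'(1)\neq0$ and $k_{n+1}>k_n$ for every $n$, decreasing $\gamma$ covers the remaining indices.
\end{proof}

The next lemma extracts one mode from any functional that sees it.

\begin{lemma}\label{filter}
Let $f$ be a continuous linear functional on $H^1_a$. For $t\geqslant0$ and $k\geqslant k_n$,
\[
|f(e_n)|\,|y_n(t)|_2\leqslant e^{Ck}\int_t^{t+1/k}|f(y(s))|_2\,ds.
\]
\end{lemma}

\begin{proof}
Lemma \ref{bio} provides a function $\theta$ with $|\theta|\leqslant e^{Ck}$ such that $\int_0^{1/k}\theta(s)e^{-sA}ds$ is the orthogonal projection onto $e_n$. By \eqref{mild}, $\E[y(t+s)\mid\F_t]=e^{-sA}y(t)$. Thus
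\[
y_n(t)e_n=\E\Big[\int_0^{1/k}\theta(s)y(t+s)\,ds\ \Big|\ \F_t\Big],
\]
where the integral converges in $L^2(\Omega;H^1_a)$. Apply $f$ and take the norm in $L^2(\Omega)$.
\end{proof}

For $M\geqslant1$, we say that $n$ is \emph{$M$-linked to $m$} if
\begin{equation}\label{link}
|\langle e^{i\xi c}e_n,e_m\rangle|\geqslant\frac1{Mk_n}\quad\text{for some real $\xi$ with }|\xi|\leqslant Mk_n.
\end{equation}

\begin{lemma}\label{transfer}
If $n$ is $M$-linked to $m$, then for $t\geqslant0$ and $k\geqslant k_n$,
\[
|y_n(t)|_2\leqslant e^{C_M(k+k_n\log k)}\sup_{t\leqslant s\leqslant t+2/k}|y_m(s)|_2,
\]
where $C_M$ is independent of $n,m,k,t$ and $y$.
\end{lemma}

\begin{proof}
\emph{Wiener chaos coefficients.} Fix $s\geqslant0$. Put $I_0=1$, $D_0(h)=e^{-hA}$, and for $j\geqslant1$,
\[
I_j(h)=\int_0^hI_{j-1}(\tau)\,dW(s+\tau),\qquad D_j(h)=\int_0^he^{-(h-\tau)A}\,c\,D_{j-1}(\tau)\,d\tau.
\]
Formula \eqref{mild}, the It\^o isometry and induction on $j$ give
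\[
\E[I_j(h)y(s+h)\mid\F_s]=D_j(h)y(s).
\]
The variable $I_j(h)$ is independent of $\F_s$, and $\E I_j(h)^2=h^j/j!$. The conditional Cauchy--Schwarz inequality therefore yields $|\langle D_j(h)y(s),e_m\rangle|_2\leqslant h^{j/2}|y_m(s+h)|_2$. With $\xi$ as in \eqref{link}, set
\[
G=\sum_{j=0}^J(i\xi/h)^jD_j(h),\qquad f(u)=\langle Gu,e_m\rangle.
\]
Then
\begin{equation}\label{chaos}
|f(y(s))|_2\leqslant(1+|\xi|h^{-1/2})^J\,|y_m(s+h)|_2.
\end{equation}

\emph{Comparison of $G$ with $e^{i\xi c}$.} The operator $G$ is a partial sum of the Dyson--Phillips series for $\exp(-hA+i\xi c)$. Since $\|D_j(h)\|\leqslant(h\|c\|_\infty)^j/j!$,
\[
\|G-\exp(-hA+i\xi c)\|\leqslant2^{-J}e^{2|\xi|\|c\|_\infty}.
\]
For $0\leqslant\tau\leqslant1$, let $u(\tau)=\exp(\tau(-hA+i\xi c))e_n$ and $u_0(\tau)=e^{i\tau\xi c}e_n$. As $c$ is real and Lipschitz,
\[
\frac12\frac d{d\tau}\|u-u_0\|^2=-h\,\q(u)+h\re\q(u,u_0)\leqslant\frac h4\,\q(u_0)\leqslant Ch(k_n^2+\xi^2).
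\]
Consequently,
\[
\|Ge_n-e^{i\xi c}e_n\|\leqslant2^{-J}e^{2M\|c\|_\infty k_n}+CMk_n\sqrt h.
\]
Take $h=\varepsilon k^{-4}$ and $J=\lceil k_n/\varepsilon\rceil$. For a small $\varepsilon\in(0,1)$ depending only on $M$ and the coefficients, the right-hand side is at most $1/(2Mk_n)$. Then $|f(e_n)|\geqslant1/(2Mk_n)$ by \eqref{link}, and the factor in \eqref{chaos} is at most $e^{C_Mk_n\log k}$. Since $h\leqslant1/k$, Lemma \ref{filter} completes the proof.
\end{proof}

The main point is that links can halve the frequency.

\begin{lemma}\label{halving}
Suppose that $c$ is not constant. There are $M$ and $n_0$ such that each $n>n_0$ is $M$-linked to some $m$ with $k_m\leqslant k_n/2$.
\end{lemma}

\begin{proof}
Choose $x_*,\sigma_0>0$ so that $\{x\in(x_*,1):\sqrt a\,|c'|\geqslant\sigma_0\}$ has positive measure. Write $k=k_n$.

\emph{The phase of $e_n$.} The function $w=e_n+i\sqrt a\,e_n'/k$ satisfies
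\[
\sqrt a\,w'=-ikw-\frac ik\Big(be_n+\frac12a'e_n'\Big).
\]
On $[x_*,1]$ the last term is bounded by $C|w|$, so $|(|w|^2)'|\leqslant C|w|^2$. Lemma \ref{gap} bounds $|w(1)|$ from below, and Gronwall's lemma gives $|w|\geqslant\kappa_1>0$ on $[x_*,1]$, uniformly in $n$. On this interval $\omega=w/|w|$ satisfies
\begin{equation}\label{phase}
\sqrt a\,\omega'=-ik\omega+O(1).
\end{equation}

\emph{A set where $\sqrt a\,c'$ is almost constant.} Let $0<\varepsilon<1$. Partition $\{\sigma:\sigma_0\leqslant|\sigma|\leqslant\|\sqrt a\,c'\|_\infty\}$ into at most $C/\varepsilon$ intervals of length at most $\varepsilon\sigma_0$. By the pigeonhole principle, there is $\sigma$ with $|\sigma|\geqslant\sigma_0$ such that $|\sqrt a\,c'/\sigma-1|\leqslant\varepsilon$ on a subset of $(x_*,1)$ of measure at least $\varepsilon/C$. Approximating the indicator of this subset in $L^2$, we obtain $\zeta\in C_c^\infty(x_*,1)$ with $0\leqslant\zeta\leqslant1$ and
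\begin{equation}\label{zeta}
\|\zeta\|\geqslant\kappa_2\sqrt\varepsilon,\qquad\|(\sqrt a\,c'/\sigma-1)\zeta\|\leqslant2\varepsilon\|\zeta\|.
\end{equation}
The constants $\kappa_1,\kappa_2>0$ do not depend on $\varepsilon$. Fix $\varepsilon$ so small that
\[
\eta:=\tfrac14\kappa_1\kappa_2\sqrt\varepsilon-6\varepsilon>0.
\]
This fixes $\sigma$ and $\zeta$ independently of $n$.

\emph{A slowly oscillating test function.} Let $\xi=k/\sigma$ and $\chi=\zeta e^{i\xi c}\omega\in H^1_a$, so that $\|\chi\|=\|\zeta\|$. By \eqref{phase},
\[
\sqrt a\,\chi'=ik(\sqrt a\,c'/\sigma-1)\chi+O(1).
\]
For large $n$, \eqref{zeta} gives $\q(\chi)^{1/2}\leqslant3\varepsilon k\|\zeta\|$, and hence
\begin{equation}\label{slow}
\|\chi-\Pi_{k/2}\chi\|\leqslant6\varepsilon\|\zeta\|.
\end{equation}
Integrating $\sqrt a\,(\omega^2)'=-2ik\omega^2+O(1)$ by parts against $\zeta$ shows that $\int\zeta\omega^2dx=O(1/k)$. Since $e_n=|w|\re\omega$ and $\zeta\geqslant\zeta^2$, for large $n$ we have
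\[
\re\langle e^{i\xi c}e_n,\chi\rangle=\int\zeta|w|(\re\omega)^2dx\geqslant\frac{\kappa_1}2\int\zeta\big(1+\re(\omega^2)\big)dx\geqslant\frac{\kappa_1}4\|\zeta\|^2.
\]
Together with \eqref{slow} and \eqref{zeta}, this gives
\[
\|\Pi_{k/2}(e^{i\xi c}e_n)\|\geqslant\tfrac14\kappa_1\|\zeta\|-6\varepsilon\geqslant\eta.
\]
The rank of $\Pi_{k/2}$ is at most $Ck$. Thus $|\langle e^{i\xi c}e_n,e_m\rangle|\geqslant\eta(Ck)^{-1/2}$ for some $m$ with $k_m\leqslant k/2$. As $|\xi|\leqslant k/\sigma_0$, \eqref{link} follows.
\end{proof}

We can now chain the transfers.

\begin{theorem}\label{low}
Suppose that $c$ is not constant and that condition (iii) of Theorem \ref{criterion} holds. There are $C_1,k_*>0$ such that, for $k\geqslant k_*$ and $t\geqslant0$,
\begin{equation}\label{lowest}
\E\|\Pi_ky(t)\|^2\leqslant e^{C_1k\log k}\;\E\int_t^{t+C_1k^{-1}\log k}\|B^*y(s)\|_U^2\,ds.
\end{equation}
\end{theorem}

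\begin{proof}
If $n$ and $m$ are adjacent in $\mathcal G$, then $\xi\mapsto\langle e^{i\xi c}e_n,e_m\rangle$ has nonzero derivative at $0$. So $n$ is $M$-linked to $m$ for all large $M$. For each $n\leqslant n_0$, fix a path in $\mathcal G$ from $n$ to an index $m$ with $B^*e_m\neq0$. Enlarge the constant $M$ of Lemma \ref{halving} so that it serves for all edges of these finitely many paths. Let $k_*\geqslant3$ exceed all frequencies on them.

Let $k\geqslant k_*$ and $k_n\leqslant k$. Starting from $n$, apply Lemma \ref{halving} until the index is at most $n_0$, and then follow the fixed path. We obtain a chain of at most $C\log k$ links whose frequencies are at most $k$ and have sum at most $2k+C$. If $m$ is its endpoint, Lemma \ref{transfer} gives
\[
|y_n(t)|_2\leqslant e^{Ck\log k}\sup\{|y_m(s)|_2:\ t\leqslant s\leqslant t+Ck^{-1}\log k\}.
\]
There are finitely many possible endpoints. For each of them, Lemma \ref{filter} with $f(u)=\langle B^*u,B^*e_m\rangle_U$ gives
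\[
|y_m(s)|_2^2\leqslant e^{Ck}\,\E\int_s^{s+1/k}\|B^*y(\tau)\|_U^2\,d\tau.
\]
Combine the two bounds and sum over the at most $Ck$ indices $n$ with $k_n\leqslant k$.
\end{proof}

\section{Controllability results}

The high frequencies do not evolve independently, because the noise keeps feeding them. We therefore apply dissipation to the total energy.

\begin{proposition}\label{observability}
Under the assumptions of Theorem \ref{low}, inequality \eqref{obs} holds for every $T>0$, with a constant satisfying \eqref{cost}.
\end{proposition}

\begin{proof}
Let $\mathcal E(t)=\E\|y(t)\|^2$ and take any $\Theta>\E\int_0^T\|B^*y\|_U^2dt$. Put $R_k=2\Theta e^{C_1k\log k}$. Let $N\geqslant k_*$ be an integer with $C_1N^{-1}\log N\leqslant T/2$. By \eqref{energy}, $\mathcal E$ is nonincreasing. By \eqref{energy} and \eqref{lowest}, for integers $k\geqslant N$ and almost every $t\leqslant T/2$,
\[
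\mathcal E'\leqslant-k^2\big(\mathcal E-\E\|\Pi_ky\|^2\big)\leqslant-k^2(\mathcal E-R_k/2).
\]
Thus $(\log\mathcal E)'\leqslant-k^2/2$ as long as $\mathcal E\geqslant R_k$. Adding the times spent in the intervals $[R_k,R_{k+1})$, we see that the set $\{t\leqslant T/2:\mathcal E(t)\geqslant R_N\}$ has length at most
\[
\sum_{k\geqslant N}\frac2{k^2}\log\frac{R_{k+1}}{R_k}\leqslant C\sum_{k\geqslant N}\frac{\log k}{k^2}\leqslant C_2\frac{\log N}N.
\]
If $N$ also satisfies $C_2N^{-1}\log N<T/2$, then $\mathcal E(T)\leqslant\mathcal E(T/2)<R_N$. This proves \eqref{obs} with $C_T\leqslant2e^{C_1N\log N}$. For $T\leqslant1/2$ we can take $N\leqslant CT^{-1}\log(1/T)$, which gives \eqref{cost}.
\end{proof}

Applying \eqref{lowest} at $t=0$ for all large $k$ gives unique continuation.

\begin{corollary}\label{uc}
Under the same assumptions, if $B^*y=0$ almost everywhere on $(0,T)\times\Omega$ for some $T>0$, then $y_0=0$.
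\end{corollary}

\begin{proof}[Proof of Theorem \ref{criterion}]
\emph{The equivalences.} Each $H_I$ is invariant under $e^{i\xi c}$, so linked indices lie in the same component. By Lemma \ref{halving}, every component meets $\{1,\dots,n_0\}$. Hence there are finitely many.

If (iii) holds, Proposition \ref{observability} and Corollary \ref{uc} give (i), (ii) and \eqref{cost}. Suppose instead that $B^*e_m=0$ for all $m$ in a component $I$, and take $y_0=e_n$ with $n\in I$. By uniqueness, $y$ stays in $H_I$. Since eigenfunction expansions of elements of $H^1_a$ converge in $H^1_a$, we get $B^*y=0$. But $\E y(T)=e^{-k_n^2T}e_n\neq0$, so (i) and (ii) both fail.

\emph{Sharpness of the cost.} Let $a=x^\alpha$, $0<\alpha<2$. Put
\[
\kappa=\frac{\pi(2-\alpha)}4,\qquad\vartheta=\kappa r=\frac\pi2x^{1-\alpha/2},\qquad
\sigma=\begin{cases}\alpha/(4-2\alpha),&\alpha\geqslant1,\\1-\alpha/(4-2\alpha),&\alpha<1.\end{cases}
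\]
The coefficient of $r^{-2}$ in \eqref{Valpha} equals $\sigma(\sigma-1)$. Fix an integer $N\geqslant1/(2-\alpha)$ and take
\[
b=\kappa^2\sigma(\sigma-1)\big(\vartheta^{-2}-\sin^{-2}\vartheta\big)-b_0,\qquad c=\sin^{2N}\vartheta,
\]
with $b_0$ large enough for \eqref{shift}. Then \eqref{bc} holds and $V=\kappa^2\sigma(\sigma-1)\sin^{-2}\vartheta+b_0$. Since $c$ is strictly increasing, $\mathcal G$ is connected by Theorem \ref{mirror}, whose proof in Section 5 does not use the present one.

For $j\geqslant0$ let $\phi_j=x^{-\alpha/4}\sin^{\sigma+2j}\vartheta\,\cos\vartheta$. This function has the form $x^{\max(1-\alpha,0)}F_j(x^{2-\alpha})$, with $F_j$ smooth on $[0,1]$ and $F_j(1)=0$, so it lies in $H^2_a$. The identity $\rho Au=(-\partial_r^2+V)(\rho u)$ gives
\[
A\phi_j=\big(\kappa^2(\sigma+2j+1)^2+b_0\big)\phi_j-2j(2\sigma+2j-1)\kappa^2\phi_{j-1},\qquad c\phi_j=\phi_{j+N}.
\]
Let $P_i$ be the orthogonal projection onto $E_i=\operatorname{span}(\phi_0,\dots,\phi_{iN})$. Then $P_i$ commutes with $A$ and $P_ic=P_icP_{i+1}$. For $j\geqslant1$ the eigenvalues of $A$ on $E_j$ are at most $C_3j^2$.

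Take $U=\R$ and $Bv=v\phi_0/\|\phi_0\|$, so that (iii) holds. Let $y_0\in E_j$ be a unit vector orthogonal to $E_{j-1}$. By \eqref{mild} and $\|c\|_\infty=1$,
\[
\E\|P_iy(t)\|^2\leqslant\int_0^t\E\|P_{i+1}y(s)\|^2ds\quad(0\leqslant i<j),\qquad\E\|P_jy(t)\|^2\leqslant1.
\]
Hence $\E|B^*y(t)|^2\leqslant t^j/j!$, whereas $\E\|y(T)\|^2\geqslant\|e^{-TA}y_0\|^2\geqslant e^{-2C_3j^2T}$. For $T\leqslant1$ it follows that
\[
\log C_T\geqslant j\log(1/T)-2C_3j^2T.
\]
The choice $j=\lfloor\log(1/T)/(4C_3T)\rfloor$ gives the lower bound for small $T$.
\end{proof}

\section{Mirror symmetry and the exponent $4/3$}

\subsection{Projections commuting with the drift and the noise}

Distances in this section are measured in the variable $r\in[0,L]$. Let $P$ be an orthogonal projection in $H$ that commutes with $A$ and with the nonconstant function $c$. Let $\mathcal C$ be the set of real continuous functions on $[0,L]$ whose multiplication operators commute with $P$. It is a uniformly closed algebra containing $1$ and $c$.

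\begin{lemma}\label{fold}
There is an integer $q\geqslant1$ such that, with $\ell=L/q$, the function $\varpi=\dist(\cdot,2\ell\mathbb Z)$ belongs to $\mathcal C$, and every element of $\mathcal C$ is constant on the level sets of $\varpi$.
\end{lemma}

\begin{proof}
\emph{Distance functions.} Let $O\subset(0,L)$ be nonempty and open, and suppose that $P$ commutes with $\mathbf 1_O$. For $\tau>0$, the subspace
\[
\{u\in H:\ \mathbf 1_O\cos(t\sqrt A)u=0\ \text{ for all }|t|<\tau\}
\]
is invariant under $P$. By Lemma \ref{wave}, it consists of the functions vanishing where $\dist(\cdot,O)<\tau$. Being self-adjoint, $P$ commutes with the indicator of $\{\dist(\cdot,O)\geqslant\tau\}$. Integration in $\tau$ gives $\dist(\cdot,O)\in\mathcal C$.

Call two points of $[0,L]$ equivalent if no element of $\mathcal C$ separates them. Let $S$ be the class of a point $r_0$, and let $(f_j)$ be dense in the unit ball of $\mathcal C$. The function $f=\sum_j2^{-j}(f_j-f_j(r_0))^2\in\mathcal C$ vanishes exactly on $S$. By the spectral theorem, $P$ commutes with the indicator of $O_\varepsilon=\{f<\varepsilon\}\cap(0,L)$. By compactness, $\dist(\cdot,O_\varepsilon)\to\dist(\cdot,S)$ uniformly as $\varepsilon\to0$. Hence $\dist(\cdot,S)\in\mathcal C$. In particular, for any two classes $S$ and $S'$,
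\begin{equation}\label{equi}
\dist(r,S)=\dist(S',S)\quad\text{for all }r\in S'.
\end{equation}

\emph{The classes.} Let $S_0$ be the class of $0$ and define $\varpi=\dist(\cdot,S_0)\in\mathcal C$. For a class $S$ and $r\in S$, \eqref{equi} gives
\[
\min S=\dist(0,S)=\dist(S_0,S)=\varpi(r).
\]
So $r$ is equivalent to the point $\varpi(r)$, and the classes are the level sets of $\varpi$. As $c$ is not constant, $\ell:=\max\varpi>0$. The class $S_1=\{\varpi=\ell\}$ has minimum $\ell$, and therefore
\[
\dist(r,S_1)=\dist(\varpi(r),S_1)=\ell-\dist(r,S_0),\qquad r\in[0,L].
\]
Since $\dist(S_0,S_1)=\ell$, every $r$ lies in a segment of length $\ell$ that joins $S_0$ to $S_1$ and has no point of $S_0\cup S_1$ in its interior. These segments tile $[0,L]$. Thus $L=q\ell$ for an integer $q$, and $\varpi=\dist(\cdot,2\ell\mathbb Z)$.
\end{proof}

\begin{proposition}\label{rigid}
If $P$ is neither $0$ nor the identity, then $(a,b,c)$ is mirror symmetric.
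\end{proposition}

\begin{proof}
Take $q$ from Lemma \ref{fold}. Since $c\in\mathcal C$, the function $c\circ r_j$ does not depend on $j$. Because $dx=\rho^2dr$, the map $u\mapsto((\rho u)\circ r_j)_{j\leqslant q}$ identifies $H$ isometrically with $L^2((0,\ell);\R^q)$. It turns $\varpi$ into multiplication by the variable $s\in(0,\ell)$. As $P$ commutes with $\varpi$, it becomes multiplication by a bounded symmetric matrix function $P(s)$.

In this representation the form domain contains the compactly supported $H^1$ functions and is contained in $H^1_{\rm loc}$. It is preserved by $P$, so $P(\cdot)\in H^1_{\rm loc}(0,\ell)$. Write $V_j=V\circ r_j$. For compactly supported $u,w\in H^1((0,\ell);\R^q)$, \eqref{liou} gives
\begin{equation}\label{form}
\q(u,w)=\int_0^\ell u'\cdot w'\,ds+\sum_{j=1}^q\langle V_j,u_jw_j\rangle.
\end{equation}
Therefore $\q(su,w)-\q(u,sw)=-2\int u'\cdot w\,ds$. Now $P$ commutes with $s$ and satisfies $\q(Pu,w)=\q(u,Pw)$. It follows that $\int(Pu)'\cdot w\,ds=\int u'\cdot Pw\,ds$, so $P(s)$ is a constant matrix. As $P$ is a nontrivial projection, $q\geqslant2$.

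Using \eqref{form} and $\q(Pu,w)=\q(u,Pw)$ again, we obtain $P_{ij}(V_i-V_j)=0$ for all $i,j$. Let $f$ equal $\varpi(\ell-\varpi)$ on the cells $r_j((0,\ell))$ with $V_j=V_1$, and $0$ elsewhere. This function is continuous and commutes with $P$. By Lemma \ref{fold} it is constant on the level sets of $\varpi$, which forces $V_j=V_1$ for all $j$.
\end{proof}

\subsection{Controllability by every nonzero control operator}

\begin{proof}[Proof of Theorem \ref{mirror}]
If $\mathcal G$ is disconnected, Proposition \ref{rigid} applies to the projection onto any $H_I$. For the rest of the proof, suppose that $(a,b,c)$ is mirror symmetric.

\emph{The exponent.} Put $\rho_j=\rho\circ r_j$, $\mu_j=\rho_j'/\rho_j$ and $b_j=b\circ r_j$. The equality $V_1=V_2$ reads
\[
(\mu_1-\mu_2)'=\mu_2^2-\mu_1^2+b_1-b_2,
\]
so $\mu_1-\mu_2$ is locally Lipschitz on $(0,\ell)$. For $h=\rho_1/\rho_2$ we have $\rho_2^2h'=\rho_1\rho_2(\mu_1-\mu_2)$, and hence
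\[
(\rho_2^2h')'=(b_1-b_2)\rho_2^2h\quad\text{on }(0,\ell).
\]
The second cell stays away from the degenerate point, so $\rho_2$ is positive and $C^1$ on $[0,\ell]$. This differential equation is thus regular, and $h\in C^1([0,\ell])$. Since $a(0)=0$, we have $h(0)=0$. Since $h>0$ on $(0,\ell)$, uniqueness for the Cauchy problem gives $h'(0)>0$. Therefore $\rho\in C^1([0,L])$ and $\kappa:=\rho'(0)>0$. As $r\to0$,
\[
x=\int_0^r\rho^2\sim\frac{\kappa^2r^3}3,\qquad a=\rho^4\sim\kappa^4r^4\sim(3\kappa x)^{4/3}.
\]
By \eqref{alow}, we are then in the case (SD).

\emph{An invariant subspace.} Let $X$ be the set of $u\in H$ such that $(\rho u)\circ r_j=(-1)^j\psi$ for all $j$ and some $\psi\in L^2(0,\ell)$. It is a closed, nonzero, proper subspace, invariant under $c$. To show that $\mathcal G$ is disconnected, it suffices to show that $X$ is spanned by eigenfunctions of $A$.

The Dirichlet problem $-\psi''+V_2\psi=\lambda\psi$ on $(0,\ell)$ is the Liouville form of a regular Sturm--Liouville problem on the second cell. Its eigenfunctions lie in $C^1([0,\ell])$ and form a basis of $L^2(0,\ell)$. Take one of them, and let $u\in X$ correspond to it. Then $\tilde u=\rho u$ is obtained by odd reflections, so it is $C^1$ on $[0,L]$ and vanishes at the multiples of $\ell$. By \eqref{form} and $V_j=V_2$, the equation $-(au_x)_x-bu=\lambda u$ holds on each cell. As $u$ is $C^1$ across the junctions, it holds on $(0,1)$.

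Since $\rho\sim\kappa r$, the function $u$ is bounded, and $au_x=\rho\tilde u'-\rho'\tilde u$ tends to $0$ at $x=0$. The equation now shows that $au_x$ is Lipschitz and $O(x)$, so $\sqrt a\,u_x$ is bounded. Hence $u\in H^2_a$ is an eigenfunction of $A$, as required. Note that all these eigenfunctions vanish at $r=\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that $c$ is not constant. By \eqref{not43} and Theorem \ref{mirror}, $\mathcal G$ is connected. The eigenfunctions span a dense subspace of $H^1_a$, so $B\neq0$ implies $B^*e_m\neq0$ for some $m$. Theorem \ref{criterion} gives null controllability in every time.

If $c$ is constant, take $U=\R$ and $Bv=ve_1$. The solution of \eqref{FSDE} with $y_0=e_2$ remains a nonzero multiple of $e_2$, so \eqref{obs} fails for every $T$.
\end{proof}

\section{Conclusion}

Under \eqref{bc} and \eqref{not43}, any nonconstant noise coefficient removes all restrictions on a nonzero actuator. We close by showing why the other hypotheses cannot simply be dropped.

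First, take $a=x^\alpha$ with $\alpha\geqslant0$, and $b=0$. The statement that every nonconstant Lipschitz $c$ and every $B\neq0$ give null controllability is true exactly for $\alpha\in(0,2)\setminus\{4/3\}$. We have seen that it fails at $4/3$. For $\alpha=0$, with Dirichlet conditions and $c(x)=c(1-x)$, solutions that are odd about $1/2$ are invisible to even profiles.

For $\alpha\geqslant2$, no actuator $Bv=vg$ with $g\in H$ works. Indeed, if $y^1,\dots,y^n$ start from orthonormal data, \eqref{mild} and Gronwall's lemma give
\[
\sup_{\|g\|=1}\sum_{i=1}^n\E\langle y^i(t),g\rangle^2\leqslant e^{t\|c\|_\infty^2}.
\]
So \eqref{obs} would make $e^{-TA}$ a Hilbert--Schmidt operator. But it is not compact: for a nonzero $u\in C_c^\infty(1/2,1)$, the functions $u(2^jx)$, $j\geqslant0$, have disjoint supports and bounded Rayleigh quotients.

Second, Theorem \ref{main} does not extend to all the adapted coefficients allowed in \cite{BFKM}. Let $a=x^\alpha$, $0<\alpha<2$, let $e>0$ be the first eigenfunction for $b=0$, and let $0\neq\phi\in C_c^\infty(0,1)$. Then $y=e(x)\exp(\phi(x)\sin W(t))$ solves the forward equation with
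\[
c=\phi\cos W,\qquad b=\tfrac12(\phi^2\cos^2W-\phi\sin W)-(ay_x)_x/y.
\]
Both coefficients are adapted and bounded in $W^{1,\infty}(0,1)$, and $c(t,\cdot)$ is almost surely nonconstant for each $t$. Yet $\langle y(t),g\rangle=0$ for every $g$ that is orthogonal to $e$ and supported outside $\operatorname{supp}\phi$.

We do not know whether Theorem \ref{main} remains true when $c$ is only bounded and measurable.

\section{Appendix}

The first lemma is a version of the estimates on biorthogonal families in \cite{FR,CMV}. It uses only the gap from Lemma \ref{gap}.

\begin{lemma}\label{bio}
For each $n$ and each $k\geqslant k_n$, there is a continuous function $\theta$ with $|\theta|\leqslant e^{Ck}$ and $\int_0^{1/k}\theta(s)e^{-k_m^2s}ds=\delta_{nm}$ for all $m$.
\end{lemma}

\begin{proof}
By Ingham's theorem \cite{Ing}, exponentials with uniformly separated real frequencies form a Riesz sequence in $L^2(-S,S)$ for $S$ large. Applying this to $\{\pm k_m\}$, we obtain real functions $\beta_n$, bounded in $L^2(-S,S)$, with $\int_{-S}^S\beta_n(\tau)\cos(k_m\tau)\,d\tau=\delta_{nm}$. Expanding the cosine gives numbers $\psi_j$ such that
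\[
\sum_{j\geqslant0}\psi_jk_m^{2j}=\delta_{nm},\qquad|\psi_j|\leqslant\frac{CS^{2j}}{(2j)!}.
\]
Let $N=\lceil S^2k\rceil$ and $d_i=S^2/(N+i)^2$ for $i\geqslant1$, so that $\sum d_i\leqslant1/k$. The infinite convolution $\varphi$ of the uniform densities on $[0,d_i]$ is a smooth probability density on $\R$, supported in $[0,1/k]$, with $|\varphi^{(j)}|\leqslant2^j/(d_1\cdots d_{j+1})$ \cite[Theorem 1.3.5]{Hor}. Using $\binom{2j}j\geqslant4^j/(2j+1)$ and $\binom{N+j+1}j\leqslant5^{N+1}(5/4)^j$, we get
\[
|\psi_j\varphi^{(j)}|\leqslant\frac{C\,2^j}{(2j)!}\Big(\frac{(N+j+1)!}{N!}\Big)^2\leqslant C(N+1)^2\,25^{N}(2j+1)\Big(\frac{25}{32}\Big)^j.
\]
Hence $\theta_0=\sum_j\psi_j\varphi^{(j)}$ converges uniformly and $|\theta_0|\leqslant e^{Ck}$. Integration by parts gives
\[
\int\theta_0(s)e^{-k_m^2s}ds=\delta_{nm}\int\varphi(s)e^{-k_n^2s}ds.
\]
The last integral is at least $e^{-k_n^2/k}\geqslant e^{-k}$, and dividing $\theta_0$ by it gives $\theta$.
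\end{proof}

The second lemma combines finite speed of propagation with sidewise uniqueness for the wave equation.

\begin{lemma}\label{wave}
Let $O\subset(0,L)$ be nonempty and open, $\tau>0$ and $u\in H$. Then $u$ vanishes almost everywhere on $\{\dist(\cdot,O)<\tau\}$ if and only if $\cos(t\sqrt A)u$ vanishes on $O$ for all $|t|<\tau$.
\end{lemma}

\begin{proof}
In the variable $r$, the function $w=\cos(t\sqrt A)u$ solves
\[
w_{tt}=\rho^{-2}(\rho^2w_r)_r+bw=w_{rr}+2\mu w_r+bw.
\]
Fix $r_0\in O$, and suppose that $u=0$ for $|r-r_0|<\tau$. We claim that $w(t)=0$ for $|r-r_0|<\tau-|t|$. By density and evenness in $t$, we may assume $u\in C_c^\infty(0,1)\subset H^2_a$ and $t\geqslant0$. Let $\psi=(\tau-t-|r-r_0|)_+$. Testing the equation with $\psi w_t\in H^1_a$ gives
\[
\frac d{dt}\int\psi\,(w_t^2+w_r^2-bw^2)\rho^2dr=\int\big[\psi_t(w_t^2+w_r^2-bw^2)-2\psi_rw_rw_t\big]\rho^2dr\leqslant0,
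\]
because $|\psi_r|=-\psi_t$ and $b<0$. The weighted energy vanishes at $t=0$, so the claim follows. This proves one implication.

Conversely, suppose that $w=0$ on $(-\tau,\tau)\times O$. Convolve $w$ in time with a mollifier supported in $(-\varepsilon,\varepsilon)$. The result $w^\varepsilon$ is a solution that is smooth in $t$ with values in $H^2_a$. Put
\[
\mathcal H(r)=\int_{|t|<\tau-\varepsilon-|r-r_0|}\big(|w^\varepsilon_t|^2+|w^\varepsilon_r|^2+|w^\varepsilon|^2\big)dt,
\]
so that $\mathcal H(r_0)=0$. On differentiating and using the equation, the terms $2w^\varepsilon_tw^\varepsilon_r$ at the two ends of the time interval are dominated by the terms coming from its shrinking. Since $\mu$ is locally bounded, we obtain $\operatorname{sgn}(r-r_0)\,\mathcal H'\leqslant C\mathcal H$ on each compact subinterval of $(0,L)$. Gronwall's lemma gives $w^\varepsilon(0,r)=0$ for $|r-r_0|<\tau-\varepsilon$. Letting $\varepsilon\to0$ and varying $r_0$ completes the proof.
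\end{proof}

\end{document}
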